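# A truncated SQP algorithm that needs no bound on the inverse of the state Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced-space SQP methods for optimal control use linear solves with the state Jacobian $B$, and their theory assumes that $B^{-1}$ is bounded. This excludes folds of the state equation and gives exponentially large constants for unstable dynamics. We show that, in exact arithmetic, a truncated conjugate gradient (CG) method needs no such bound. We assume an objective bounded below, Lipschitz first derivatives, bounded Hessian approximations, a uniformly surjective full Jacobian, and $B$ invertible at the iterates. If all but $q$ singular values of the null space basis are at most $\gamma$, an $\varepsilon$-stationary point is found with $O((q+\gamma)\varepsilon^{-2})$ evaluations, products and solves, however large the other $q$ may be. As a function of $q+\gamma$ and $\varepsilon$, this is optimal among zero-respecting methods. With Lipschitz second derivatives, a variant needs $O(q\varepsilon^{-3/2}+\gamma\varepsilon^{-7/4})$ such operations. For bounded iterates, $q+1$ CG steps per iteration suffice when $B$ has corank at most $q$, whereas $q$ steps can fail from an open set of starting points. For uniformly hyperbolic and stabilizable dynamics, with bounded initial cost and infeasibility, the bounds are independent of the horizon.

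**Key-words:** Conjugate gradient – fold – global convergence – line-search – optimal control – sequential quadratic programming – unstable dynamics – worst-case complexity.

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex, and $m<n$. The unknown is split as in an optimal control problem: $x=(y,u)$, with $m$ states $y$ and $n-m$ controls $u$. The Jacobian of $c$ is then $A=(B\ \ N)$, with a square *state Jacobian* $B$. A simulation code can usually solve systems with $B$ and $B^\top$. On these solves, Chauvier, Fuduli and Gilbert [6] built a line-search sequential quadratic programming (SQP) method. Its step is assembled by truncated CG iterations from the right inverse and the null space basis

$$A^-=\begin{pmatrix}B^{-1}\\0\end{pmatrix},\qquad Z=\begin{pmatrix}-B^{-1}N\\ I\end{pmatrix}. \tag{1.2}$$

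Their aim was to leave these operators as the application provides them.

The price is the hypothesis that $A^-$ and $Z$ stay bounded, which is standard for reduced-space methods [2, 6, 12]. It concerns the simulation, and a perfectly regular optimization problem may violate it. At a fold of the state equation, as in buckling or ignition, $B$ is singular although $A$ is surjective. For an unstable system, $\|Z\|$ grows exponentially with the horizon, even if the system is easy to control. The usual remedies change the partition of the variables, border or deflate the solver [5], or stabilize the dynamics by feedback.

Other methods need only the surjectivity of $A$, because they work with the full Newton system or with orthogonal projections [3, 18]. For such methods, bounds of $O(\varepsilon^{-2})$ outer iterations are known [8], and Smee and Roosta [18] obtain this order with inexact steps and indefinite Hessians. Dimou and O'Neill [10] reach $O(\varepsilon^{-3/2})$ with cubic subproblems. These results do not say how many solves with $B$ a step requires. We know of no bound on that number which survives as $\|B^{-1}\|\to\infty$, apart from the dimension.

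We show that the operators (1.2) can be kept and the hypothesis dropped. The search direction is essentially that of [6]. What changes is the truncation rule, the curvature test and the multiplier estimate. The cost is governed by the singular values $s_1\ge s_2\ge\cdots$ of $Z$, through any integer $q\ge0$ and any $\gamma\ge1$ such that

$$s_{q+1}(Z(x_k))\le\gamma\quad\text{at all iterates } x_k. \tag{1.3}$$

Nothing is asked of $s_1,\dots,s_q$. For example, let $c=Ky+\phi(y)-u$, where $K$ is a discrete Laplacian and $\phi$ acts componentwise with $\phi'\ge-a$. This equation may have folds and several solutions. Yet $B\succeq K-aI$, so (1.3) holds with $\gamma=\sqrt2$ and $q$ equal to the number of eigenvalues of $K$ below $a+1$.

Our bounds are $O((q+\gamma)\varepsilon^{-2})$ operations for Lipschitz first derivatives and $O(q\varepsilon^{-3/2}+\gamma\varepsilon^{-7/4})$ for Lipschitz second derivatives. They require that $f$ be bounded below, that the Hessian approximations be bounded, and that at the iterates $A$ be uniformly surjective and $B$ invertible. They involve neither $\|B^{-1}\|$, nor $\|A\|$, nor the dimension, and the algorithms need not know $q$ or $\gamma$. The exponent $7/4$ is the one known without constraints [14, 17].

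The tools come from classical CG theory: removal of outlying eigenvalues [1], Chebyshev residual bounds [15] and residual smoothing [13, 21]. Here, however, the starting point of CG is itself unbounded, the matrix may be indefinite, and a small relative residual certifies nothing. Indeed, we show that the relative residual test [9] can lead to a nonstationary point at a simple fold.

Section 2 studies the search direction. Section 3 gives the algorithms and their complexity. Section 4 treats unstable dynamics and examines sharpness.

### Notation

The Euclidean norm is $\|\cdot\|$. On $\mathbb R^m$ we also use a norm $\|\cdot\|_P$ and its dual $\|\cdot\|_D$. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$, and $\nabla\ell$ and $L$ are its gradient and Hessian in $x$. A pair $(x,\lambda)$ is *$\varepsilon$-stationary* if $\|\nabla\ell(x,\lambda)\|\le\varepsilon$ and $\|c(x)\|_P\le\varepsilon$. Singular values beyond the rank are zero.

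An *operation* is one of the following: an evaluation of $f$, $\nabla f$, $c$ or $c''(x)(s,s)$; a product of a vector with $B$, $N$, their transposes or the Hessian; a solve with $B$ or $B^\top$. Arithmetic is exact throughout. The letter $C$ denotes positive constants that may change from line to line.

## 2 The search direction

### 2.1 System reduction

Fix a point at which $B$ is invertible. For a symmetric matrix $M$ and vectors $b$, $z$, consider

$$\min\ b^\top d+\tfrac12d^\top Md\quad\text{s.t.}\quad Ad+z=0. \tag{2.4}$$

The SQP subproblem has $b=\nabla f$ and $z=c$. The feasible points of (2.4) are the vectors $d(w)=-A^-z+Zw$. The control part of $d(w)$ is $w$, so that

$$\|w\|\le\|d(w)\|. \tag{2.5}$$

Up to a constant, the objective at $d(w)$ is

$$\varphi(w)=\tfrac12w^\top Hw-v^\top w,\qquad H=Z^\top MZ,\qquad v=-Z^\top(b-MA^-z).$$

With $w$ we associate the multiplier $\lambda(w)=-(A^-)^\top(b+Md(w))$. A block computation gives

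$$b+Md(w)+A^\top\lambda(w)=-\begin{pmatrix}0\\ v-Hw\end{pmatrix}. \tag{2.6}$$

Relations (2.5) and (2.6) pass from the reduced space to the full space without any factor $\|B^{-1}\|$.

### 2.2 Conjugate gradient iterations

We apply CG to $Hw=v$ and carry along a weighted average of its iterates.

**ALGORITHM SCG** (Smoothed CG), with data $(M,b,z)$:

1. Set $\mathsf w^0=\bar{\mathsf w}^0=0$ and $\mathsf r^0=\bar{\mathsf r}^0=\mathsf v^0=v$.
2. For $j=0,1,\dots$:
   - 2.1. If $\mathsf r^j=0$, or if the truncation rule calls for it, go to Step 3 with $i=j$.
   - 2.2. If $(\mathsf v^j)^\top H\mathsf v^j\le0$, go to Step 3 with $i=j$.
   - 2.3. With $\mathsf t^j=\|\mathsf r^j\|^2/(\mathsf v^j)^\top H\mathsf v^j$, set
   $$\mathsf w^{j+1}=\mathsf w^j+\mathsf t^j\mathsf v^j,\quad \mathsf r^{j+1}=\mathsf r^j-\mathsf t^jH\mathsf v^j,\quad \mathsf v^{j+1}=\mathsf r^{j+1}+\frac{\|\mathsf r^{j+1}\|^2}{\|\mathsf r^j\|^2}\mathsf v^j.$$
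   - 2.4. With $\mathsf a=\|\bar{\mathsf r}^j\|^2/(\|\bar{\mathsf r}^j\|^2+\|\mathsf r^{j+1}\|^2)$, set
   $$\bar{\mathsf w}^{j+1}=(1-\mathsf a)\bar{\mathsf w}^j+\mathsf a\,\mathsf w^{j+1},\qquad \bar{\mathsf r}^{j+1}=(1-\mathsf a)\bar{\mathsf r}^j+\mathsf a\,\mathsf r^{j+1}.$$
3. Set $w=\mathsf w^i$, $\bar w=\bar{\mathsf w}^i$ and $\bar r=\bar{\mathsf r}^i$. Return $d=d(w)$, $\bar d=d(\bar w)$ and $\bar\lambda=\lambda(\bar w)$.

Let $\mathcal K=\operatorname{span}\{v,Hv,\dots,H^{i-1}v\}$. The following standard facts [13] use only the positivity of the curvatures met before index $i$. The matrix $H$ is positive definite on $\mathcal K$, the values $\varphi(\mathsf w^j)$ decrease, and $w$ minimizes $\varphi$ on $\mathcal K$. The residuals are mutually orthogonal, and $\mathsf r^i\perp\mathcal K$. Each $\mathsf w^j$ is a nonnegative combination of residuals.

By orthogonality, Step 2.4 makes $\bar r=v-H\bar w$ the shortest vector in the affine hull of $\mathsf r^0,\dots,\mathsf r^i$. This hull consists of the vectors $\pi(H)v$, where $\pi$ is a polynomial with $\deg\pi\le i$ and $\pi(0)=1$.

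The key estimate compares the smoothed residual with the unsmoothed step.

**Proposition 2.1** *For any symmetric $M$ and any integer $q$ with $0\le q<i$,*

$$\|\bar r\|\le\|M\|\left(\frac{s_{q+1}(Z)}{i-q}\right)^2\|w\|. \tag{2.7}$$

PROOF. Let $\Gamma=\|M\|s_{q+1}(Z)^2>0$, and let $\hat H$ be the orthogonal compression of $H$ to $\mathcal K$. Then $\hat H$ is positive definite, $\hat Hw=v$, and $\hat H^lv=H^lv$ for $l<i$. Since $H\preceq\|M\|Z^\top Z$, the Rayleigh quotient of $H$ is at most $\Gamma$ on a subspace of codimension $q$. Hence at most $q$ of the eigenvalues $\xi_l$ of $\hat H$ exceed $\Gamma$.

Let $p=i-q$, let $\mathsf T_p$ be the Chebyshev polynomial of degree $p$, and define

$$\pi(\xi)=\frac{\Gamma\,\bigl(1-\mathsf T_p(1-2\xi/\Gamma)\bigr)}{2p^2\,\xi}\prod_{\xi_l>\Gamma}\Bigl(1-\frac{\xi}{\xi_l}\Bigr).$$

Because $\mathsf T_p(1)=1$ and $\mathsf T_p'(1)=p^2$, this is a polynomial of degree at most $i-1$ with $\pi(0)=1$. It vanishes at the eigenvalues above $\Gamma$, and $0\le\xi\pi(\xi)\le\Gamma/p^2$ on $[0,\Gamma]$. Therefore

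$$\|\bar r\|\le\|\pi(H)v\|=\|\pi(\hat H)\hat Hw\|\le\Gamma\|w\|/p^2.\qquad\square$$

This suggests two truncation rules. *Rule S* has a parameter $\eta>0$ and accepts the index $j$ if

$$\|\bar{\mathsf r}^j\|\le\eta\|\mathsf w^j\|. \tag{2.8}$$

Tests of a residual against a step are familiar from proximal methods [16]. *Rule C* merely counts: it accepts $j$ if $j\ge q+1$ or $\mathsf r^j=0$. One may stop at any accepted index. When counting operations, we stop at the first.

Suppose that $\|M\|\le\mu$ and $s_{q+1}(Z)\le\gamma$. By (2.7), Rule S requires at most $q+\lceil\gamma\sqrt{\mu/\eta}\,\rceil$ steps, and Rule C implies (2.8) with $\eta=\mu\gamma^2$.

### 2.3 Descent direction

**Proposition 2.2** *The output of Algorithm SCG satisfies*

$$b^\top d\le\bar\lambda^\top z-\tfrac12\bigl(d^\top Md+\bar d^\top M\bar d\bigr). \tag{2.9}$$

PROOF. Write (2.6) at $\bar w$ and multiply by $d$. This gives $b^\top d=\bar\lambda^\top z-d^\top M\bar d-\bar r^\top w$. Since $H(w-\bar w)=\bar r-\mathsf r^i$ and $w-\bar w\in\mathcal K$,

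$$d^\top Md+\bar d^\top M\bar d-2d^\top M\bar d=(w-\bar w)^\top H(w-\bar w)=\bar r^\top(w-\bar w).$$

The right-hand side of (2.9) thus exceeds the left-hand side by $\frac12\bar r^\top(w+\bar w)$. This number is nonnegative, because $\bar r$, $w$ and $\bar w$ are nonnegative combinations of the same orthogonal vectors. $\square$

Put $\Delta^2=\|d\|^2+\|\bar d\|^2$. Given $\nu\in\,]0,1]$ and $\zeta\ge0$, we test the curvature by

$$d^\top Md+\bar d^\top M\bar d+\zeta\ge\nu\Delta^2. \tag{2.10}$$

As in [3, 7], the test is made in the full space. It always holds when $M=I$. The merit function is $\Theta_\sigma=f+\sigma\|c\|_P$.

**Proposition 2.3** *Suppose that $\|M\|\le\mu$, that $\|\lambda\|_D\le\kappa\|A^\top\lambda\|$ for all $\lambda$, and that the output satisfies (2.8) and (2.10). Then, with $C$ depending only on $\kappa,\mu,\eta,\nu$,*

$$\|b+A^\top\bar\lambda\|\le(\mu+\eta)\Delta,\qquad \Delta+\|\bar\lambda\|_D\le C\bigl(\|b\|+\|z\|_P+\sqrt\zeta\bigr). \tag{2.11}$$

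*If moreover $(b,z)=(\nabla f,c)$, $\zeta=\bar\sigma\|c\|_P$ and $\sigma\ge\|\bar\lambda\|_D+\bar\sigma$ for some $\bar\sigma>0$, then*

$$\Theta_\sigma'(x;d)\le-\tfrac12\bigl(\nu\Delta^2+\bar\sigma\|c\|_P\bigr). \tag{2.12}$$

PROOF. By (2.6), (2.8) and (2.5), $\|b+A^\top\bar\lambda\|\le\mu\|\bar d\|+\eta\|d\|$. This proves the first inequality and gives $\|\bar\lambda\|_D\le\kappa(\|b\|+(\mu+\eta)\Delta)$. From (2.9) and (2.10),

$$\nu\Delta^2\le\zeta+2\|b\|\Delta+2\kappa\bigl(\|b\|+(\mu+\eta)\Delta\bigr)\|z\|_P.$$

This quadratic inequality bounds $\Delta$, and hence $\bar\lambda$, as claimed. Finally, $Ad=-c$ implies $\Theta'_\sigma(x;d)=\nabla f^\top d-\sigma\|c\|_P$, so (2.12) follows from (2.9) and (2.10). $\square$

The next result shows that the Newton direction is retained near a solution, even one that lies on a fold.

**Proposition 2.4** *Let $(x_*,\lambda_*)$ be stationary, with $t^\top L(x_*,\lambda_*)t>\nu\|t\|^2$ for all nonzero $t$ in the null space of $A(x_*)$. Let $(x,M)$ be close enough to $(x_*,L(x_*,\lambda_*))$, with $B(x)$ invertible, and take $(b,z,\zeta)=(\nabla f,c,\bar\sigma\|c\|_P)$. Then $H$ is positive definite and (2.10) holds. Under (2.8), the solution $d^{\rm QP}$ of (2.4) satisfies $\|d-d^{\rm QP}\|\le(\eta/\nu)\|d\|$.*

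PROOF. By Finsler's lemma and continuity, $M+CA^\top A\succeq\nu I$. This gives (2.10) once $2C\|c\|^2\le\bar\sigma\|c\|_P$. It also gives $H\succeq\nu Z^\top Z\succeq\nu I$. Since $\varphi(w)\le\varphi(\bar w)$,

$$\nu\|d-d^{\rm QP}\|^2\le2(\varphi(w)-\min\varphi)\le\bar r^\top H^{-1}\bar r\le\eta^2\|d\|^2/\nu.\qquad\square$$

## 3 The algorithm and its global convergence

### 3.1 The line-search algorithm

A subscript $k$ refers to the $k$th outer iteration.

**ALGORITHM SSQP** (Smoothed truncated SQP):

1. *Initialization.* Choose $x_0$, Rule S or Rule C, and constants $\nu\in\,]0,1]$, $\bar\sigma>0$ and $\omega,\beta\in\,]0,\frac12[$. Set $\sigma_{-1}=\bar\sigma$.
2. For $k=0,1,\dots$:
   - 2.1. *Step computation.* Choose a symmetric $M_k$ and run SCG on $(M_k,\nabla f_k,c_k)$. If the final index is not accepted by the rule, or if (2.10) fails with $\zeta=\bar\sigma\|c_k\|_P$, run SCG again with $I$ in place of $M_k$.
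   - 2.2. *Penalty parameter.* Set $\sigma_k=\max(\sigma_{k-1},\|\bar\lambda_k\|_D+\bar\sigma)$.
   - 2.3. *Line-search.* Start from some $\alpha\in[\frac12,1]$, normally $1$. Replace $\alpha$ by a value in $[\beta\alpha,(1-\beta)\alpha]$ until
   $$\Theta_{\sigma_k}(x_k+\alpha d_k)\le\Theta_{\sigma_k}(x_k)+\omega\alpha\Theta'_{\sigma_k}(x_k;d_k). \tag{3.13}$$
   Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

**Assumptions 3.1** (i) The function $f$ is bounded below. The gradients of $f$ and of $\lambda^\top c$, for $\|\lambda\|_D\le1$, are Lipschitz continuous with constant $\Lambda$. (ii) For all $k$, $B_k$ is invertible and $\|\lambda\|_D\le\kappa\|A_k^\top\lambda\|$ for all $\lambda$. (iii) For all $k$, $\|M_k\|\le\mu$, where $\mu\ge1$.

Invertibility of $B_k$ only serves to define the iteration. If $c$ is analytic and $B_k$ is invertible, $\det B(x_k+\alpha d_k)$ has finitely many zeros in $[0,1]$, and Step 2.3 leaves room to avoid them. Assumption (iii) is in the user's hands. One may, for instance, evaluate $L$ at the projection of $\bar\lambda_{k-1}$ on a large fixed ball. As in Solodov's analysis of a different SQP method [19], the iterates and the multipliers $\bar\lambda_k$ are not assumed bounded.

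**Theorem 3.2** *Suppose that Assumptions 3.1 hold. Use either Rule S, or Rule C together with (1.3), in which case put $\eta=\mu\gamma^2$. Then $\sigma_k\le C$, $\alpha_k\ge1/C$, and*

$$\sum_{k\ge0}\bigl(\|\nabla\ell(x_k,\bar\lambda_k)\|^2+\|c_k\|_P\bigr)\le C. \tag{3.14}$$

*Here $C$ depends only on $\Lambda,\kappa,\mu,\eta,\nu,\bar\sigma,\omega,\beta$ and on a bound for $f(x_0)-\inf f+\|c_0\|_P$. With Rule S and under (1.3), an $\varepsilon$-stationary pair is found within $C(q+\gamma)\varepsilon^{-2}$ operations, for every $\varepsilon\in\,]0,1]$.*

PROOF. The output kept in Step 2.1 satisfies (2.8) and (2.10), so Proposition 2.3 applies. For $\alpha\in[0,1]$, assumption (i) and $A_kd_k=-c_k$ give

$$\Theta_{\sigma_k}(x_k+\alpha d_k)\le\Theta_{\sigma_k}(x_k)+\alpha\Theta'_{\sigma_k}(x_k;d_k)+\tfrac12\Lambda(1+\sigma_k)\alpha^2\|d_k\|^2.$$

By (2.12), condition (3.13) therefore holds whenever $\alpha\le(1-\omega)\nu/(\Lambda(1+\sigma_k))$.

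Define $\Psi_k=(f(x_k)-\inf f)/\sigma_{k-1}+\|c_k\|_P\ge0$. Since $\sigma_k\ge\sigma_{k-1}$,

$$\sigma_k(\Psi_k-\Psi_{k+1})\ge\Theta_{\sigma_k}(x_k)-\Theta_{\sigma_k}(x_{k+1})\ge0. \tag{3.15}$$

Hence $\|c_k\|_P\le\Psi_0$ and $\|\nabla f_k\|^2\le2\Lambda(f(x_k)-\inf f)\le2\Lambda\Psi_0\sigma_{k-1}$. By (2.11), there is a constant $C_1$ such that

$$\|\bar\lambda_k\|_D+\bar\sigma\le C_1(1+\sqrt{\sigma_{k-1}}).$$

Choose $\hat\sigma\ge\bar\sigma$ with $C_1(1+\sqrt{\hat\sigma})\le\hat\sigma$. By induction, $\sigma_k\le\hat\sigma$ for all $k$.

It follows that $\alpha_k\ge1/C$ and that each line-search makes at most $C$ trials. Combining (3.15), (3.13), (2.12) and (2.11), we obtain

$$\|\nabla\ell(x_k,\bar\lambda_k)\|^2+\|c_k\|_P\le C(\Psi_k-\Psi_{k+1}). \tag{3.16}$$

Summation gives (3.14), so one of the first $C\varepsilon^{-2}$ terms is at most $\varepsilon^2$. With Rule S, an iteration contains at most two CG runs, each of at most $q+\lceil\gamma\sqrt{\mu/\eta}\,\rceil$ steps. This gives the operation count. $\square$

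Convergence under Rule S thus needs no hypothesis on the singular values of $Z$. For Rule C, only the corank of $B$ matters.

**Corollary 3.3** *Let $f$ and $c$ be of class $C^2$. Suppose that Algorithm SSQP with Rule C generates bounded sequences $\{x_k\}$ and $\{M_k\}$, with every $B_k$ invertible. If at every limit point $A$ is surjective and $B$ has corank at most $q$, then every limit point is stationary.*

PROOF. The closure $X$ of $\{x_k\}$ is compact and $A$ is surjective on $X$, which gives assumption (ii). If $q<m$, the $(q+1)$st smallest singular value of $B$ is continuous and positive on $X$. Hence $s_{q+1}(B_k^{-1}N_k)\le s_{q+1}(B_k^{-1})\|N_k\|$ is bounded. If $q\ge m$, it is zero. Since $Z^\top Z=I+(B^{-1}N)^\top B^{-1}N$, condition (1.3) holds for some $\gamma$.

By (2.11), $\{d_k\}$ is bounded, so all trial points lie in an open ball. Multiply $f$ and $c$ by a smooth compactly supported function equal to $1$ on that ball. This leaves the run unchanged and gives assumption (i). The result follows from (3.14) and the boundedness of $\{\bar\lambda_k\}$. $\square$

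### 3.2 Handling negative curvature directions

A better exponent is available if negative curvature is exploited. We follow the regularized Newton–CG strategy of Royer, O'Neill and Wright [17] and add a second order correction. The correction cannot be computed with $A^-$, so it is also obtained from SCG. All runs below use Rule S and stop at the first accepted index.

**ALGORITHM SSQP2.** Given $\varepsilon$, set $\delta=\sqrt\varepsilon$ and initialize as in SSQP. Iteration $k$ is as follows.

1. Perform Steps 2.1–2.2 of SSQP with $M_k=I$ and $\eta=1$. If $\|\nabla\ell(x_k,\bar\lambda_k)\|^2+\|c_k\|_P>\delta^3$, end the iteration with Step 2.3 of SSQP.
2. Otherwise, run SCG on $(L(x_k,\bar\lambda_k)+\delta I,\nabla f_k,0)$ with $\eta=\delta$. Call its output $(t,\bar t,\hat\lambda)$.
   - If it stopped on nonpositive curvature, let $s$ be a multiple of $Z_k\mathsf v^i$ with $\|s\|=\delta$ and $\nabla f_k^\top s\le0$.
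   - If not, stop when $(x_k+\bar t,\hat\lambda)$ is $\varepsilon$-stationary. Otherwise let $s$ be the longer of $t$ and $\bar t$, shortened to length $\delta$ if it exceeds that length.
3. Let $e$ be the direction returned by SCG on $(I,0,\frac12c''(x_k)(s,s))$ with $\eta=1$.
4. Backtrack on $\alpha$ as in SSQP until $x_{k+1}=x_k+\alpha s+\alpha^2e$ satisfies $\Theta_{\sigma_k}(x_{k+1})\le\Theta_{\sigma_k}(x_k)-\frac14\delta\alpha^2\|s\|^2$.

**Theorem 3.4** *Suppose that Assumptions 3.1 (i)–(ii) and (1.3) hold. Suppose also that the Hessians of $f$ and of $\lambda^\top c$, for $\|\lambda\|_D\le1$, are Lipschitz continuous with constant $\Lambda$. For $\varepsilon\le1/C$, Algorithm SSQP2 returns an $\varepsilon$-stationary pair within $C\varepsilon^{-3/2}$ iterations and*

$$C\bigl(q\,\varepsilon^{-3/2}+\gamma\,\varepsilon^{-7/4}\bigr)$$

*operations. The constant $C$ depends on the same data as in Theorem 3.2, with $\mu=\eta=1$.*

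PROOF. Every completed iteration satisfies (3.15). So $\sigma_k$ and $\|\bar\lambda_k\|_D$ are bounded as before, and $L_k:=L(x_k,\bar\lambda_k)$ has norm at most $C$. By (3.16), an iteration that ends in Step 1 decreases $\Psi_k$ by at least $\delta^3/C$. We show the same for one that reaches Step 3. There $\|\nabla\ell(x_k,\bar\lambda_k)\|\le\delta^{3/2}$ and $\|c_k\|_P\le\delta^3$, and we may assume $\delta\le\frac12$.

We first prove that $\|s\|\ge\delta/C$. This is clear unless (2.8) holds and $\|s\|=\max(\|t\|,\|\bar t\|)<\delta$. In that case (2.6) gives

$$\|\nabla\ell(x_k,\hat\lambda)+L_k\bar t\|\le2\delta\|s\|.$$

By assumption (ii), $\|\hat\lambda-\bar\lambda_k\|_D\le\kappa\|\nabla\ell(x_k,\hat\lambda)-\nabla\ell(x_k,\bar\lambda_k)\|\le C\delta$. Hence $\|L(x_k,\hat\lambda)-L_k\|\le C\delta$. Taylor's formula and $A_k\bar t=0$ now give

$$\|\nabla\ell(x_k+\bar t,\hat\lambda)\|\le C\delta\|s\|,\qquad\|c(x_k+\bar t)\|_P\le\delta^3+C\|s\|^2.$$

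One of the left-hand sides exceeds $\delta^2$, so $\|s\|\ge\delta/C$.

Next, for $\alpha\in[0,1]$ and $\rho=\alpha\|s\|$, we have

$$\alpha\nabla f_k^\top s+\tfrac12\alpha^2s^\top L_ks\le-\tfrac12\delta\rho^2. \tag{3.17}$$

For a direction of nonpositive curvature this is immediate. Otherwise $\alpha s=Z_kw'$, with $w'$ in the convex hull of the CG iterates, which include $0$. Since $\varphi$ is convex on $\mathcal K$ and nonpositive at these iterates, $\varphi(w')\le0$, which is (3.17).

Proposition 2.3 with $b=0$ and $\zeta=0$ gives $\|e\|\le C\|s\|^2$. Let $x'=x_k+\alpha s+\alpha^2e$. From $A_ks=0$ and $A_ke=-\frac12c''(x_k)(s,s)$ we get $\|c(x')-c_k\|_P\le C\rho^3$. Write $\Theta_{\sigma_k}=\ell(\cdot,\bar\lambda_k)-\bar\lambda_k^\top c+\sigma_k\|c\|_P$, expand $\ell$ and use (3.17). This yields

$$\Theta_{\sigma_k}(x')-\Theta_{\sigma_k}(x_k)\le-\tfrac12\delta\rho^2+C\delta^{3/2}\rho^2+C\rho^3.$$

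Since $\rho\le\alpha\delta$, for small $\delta$ the test of Step 4 holds whenever $\alpha\le1/C$. The search thus makes at most $C$ trials, and $\Psi_k$ decreases by at least $\delta^3/C$.

There are therefore at most $C\delta^{-3}$ iterations. By Proposition 2.1, each costs at most $C(q+\gamma\delta^{-1/2})$ operations. $\square$

## 4 Analytical test problems

### 4.1 Unstable dynamics

Fix an initial state $y_0$. With unknowns $y_1,\dots,y_T$ and $u_0,\dots,u_{T-1}$, let

$$f=\sum_{t<T}f_t(y_t,u_t)+f_T(y_T),\qquad c_t=y_{t+1}-F_t(y_t,u_t).$$

A solve with $B$ is a linearized forward simulation, and a solve with $B^\top$ is an adjoint sweep. Write $E_t=\partial_yF_t$ and $G_t=\partial_uF_t$. We express hyperbolicity and stabilizability by the Lyapunov inequalities

$$E_t^\top P_{t+1}E_t\preceq P_t-I,\qquad (E_t+G_tK_t)^\top Q_{t+1}(E_t+G_tK_t)\preceq Q_t-I. \tag{4.18}$$

For linear time-invariant systems, it is known that the unstable modes account for the diverging singular values of the reduced Hessian [11, Chapter 11].

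**Theorem 4.1** *Suppose that $f_t\ge0$ and that $\nabla f_t$ and $F_t'$ are Lipschitz continuous with constant $a$. Suppose that at every $x$ there are matrices $K_t$ and symmetric matrices $P_t,Q_t$ satisfying (4.18), where $P_T$ has at most $q$ negative eigenvalues, $Q_T\succeq0$, and $E_t,G_t,K_t,P_t,Q_t$ have norm at most $a$. Then, for $\|\cdot\|_P=\|\cdot\|$, Assumptions 3.1 (i)–(ii) and (1.3) hold with $\Lambda,\kappa,\gamma$ depending only on $a$.*

PROOF. Assumption (i) follows from separability, and $B$ is unit block triangular. Consider $\xi_{t+1}=E_t\xi_t+z_t$ with $\xi_0=0$. By (4.18) and Young's inequality,

$$\xi_{t+1}^\top P_{t+1}\xi_{t+1}-\xi_t^\top P_t\xi_t\le-\tfrac12\|\xi_t\|^2+C\|z_t\|^2.$$

Sum over $t$ and use $\|\xi_T\|\le a\|\xi_{T-1}\|+\|z_{T-1}\|$. This gives $\|\xi\|\le C\|z\|$ whenever $\xi_T^\top P_T\xi_T\ge0$.

With $z_t=G_tw_t$, we have $Zw=(\xi,w)$. The vectors $w$ for which $\xi_T$ is orthogonal to the negative eigenspace of $P_T$ form a subspace of codimension at most $q$. On it $\|Zw\|\le C\|w\|$, which proves (1.3).

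The same estimate, with $Q_t$, applies to $\xi_{t+1}=(E_t+G_tK_t)\xi_t+z_t$ for every $z$. Hence $z\mapsto(\xi,(K_t\xi_t)_t)$ is a right inverse of $A$ of norm at most $C$, which proves (ii). $\square$

The bounds of section 3 are therefore independent of $T$ whenever $\mu$, $f(x_0)$ and $\|c(x_0)\|$ are bounded independently of $T$. The last two are so bounded for regulation problems, where $F_t(0,0)=0$ and the costs vanish at the origin, if one starts from $x=0$. For instance, the system $y_{t+1}=3y_t+\sin y_t+u_t$ satisfies (4.18) with $P_t=-\frac13$, $K_t=-E_t$ and $Q_t=1$. Two CG steps per iteration suffice, although $\|Z\|\ge2^{T-1}$.

One step can be exponentially worse than two. Take $y_{t+1}=2y_t+u_t$, $y_0=0$, $f=\frac12\|x\|^2$ and $M_k=I$. From a feasible point, the one-step method is steepest descent for $Z^\top Z$, whose condition number is at least $4^{T-1}/2$. From the classical worst-case starting point, it needs $\Omega(4^T)$ iterations to halve $\|x\|=\min_\lambda\|\nabla\ell(x,\lambda)\|$.

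### 4.2 Folds

For $q\ge1$, take states $y_1,\dots,y_q$, controls $u_0,\dots,u_q$, and the problem

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad y_l^2-u_l=0,\quad l=1,\dots,q. \tag{4.19}$$

Its only stationary point is $x=0$, where $L=I$. The Jacobian $A$ is uniformly surjective on $\mathbb R^n$, and $B=2\operatorname{diag}(y)$ has corank at most $q$.

Besides a fixed number of CG steps, we examine the relative residual test [9] and the rule of Nash used in the code of [6]. For a tolerance $\theta_k<1$, they stop at the first $j\ge1$ such that, respectively,

$$\|\mathsf r^j\|\le\theta_k\|\mathsf r^0\|, \tag{4.20}$$

$$j\,\bigl(\varphi(\mathsf w^{j-1})-\varphi(\mathsf w^j)\bigr)\le-\theta_k\,\varphi(\mathsf w^j). \tag{4.21}$$

Rule (4.21) never holds at $j=1$, so Corollary 3.3 covers it when the corank is one.

**Theorem 4.2** *Consider (4.19) with $M_k=I$, an $\ell_p$ norm $\|\cdot\|_P$, arbitrary $\sigma_k>0$ and first trial stepsize $1$. There is a nonempty open set of starting points from which the iteration with exactly $q$ CG steps keeps $B_k$ invertible, takes unit steps, and converges to a nonstationary point. Given $\theta\in\,]0,1[$, the same holds for rule (4.20) with $q=1$, and for rule (4.21) with $q=2$, for all tolerances $\theta_k\in[\theta^{2^k},1[$.*

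PROOF. In this proof, constants depend only on $q$. Let $\rho=y_1^2/|u_1|$. For small $\tau>0$, let $U$ be the nonempty open set defined by

$$0<u_0<1,\qquad\rho<\tau,\qquad y_l>0,\ \ -1<u_l<0\quad(l\ge1),$$

$$y_l<y_{l-1}^8,\qquad |u_l|>y_l^{3/4}\quad(l\ge2).$$

On $U$ we have $y_1^2<\rho$ and $y_l^2\le|u_l|/2$. We compute $x^+=x+d$ for $x\in U$.

The linearized constraints read $u_l^+=2y_ly_l^+-y_l^2$. The reduced matrix is $H=\operatorname{diag}(1,h_1,\dots,h_q)$, where $h_l=1+1/(4y_l^2)$ and $h_l\ge2h_{l-1}$. The solution $w^*$ of $Hw=v$ is

$$w_0^*=-u_0,\qquad w_l^*=|u_l|-\frac{y_l^2}{1+4y_l^2}\in\bigl[\tfrac12|u_l|,|u_l|\bigr].$$

Thus $v_0\neq0$ and $v_l=h_lw_l^*\ge|u_l|/(8y_l^2)\ge\frac14$, and CG does not terminate within $q$ steps. Write $\mathsf r^q=\pi(H)v$, with $\deg\pi=q$ and $\pi(0)=1$.

Let $p_1,\dots,p_q$ be the Lagrange basis polynomials for the nodes $h_1,\dots,h_q$. For $\xi\in\{0,1\}$, the separation of the nodes gives

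$$0<p_1(\xi)\le C,\qquad|p_l(\xi)|\le Ch_1/h_l\le Cy_l^{7/4}\quad(l\ge2).$$

Also $p_l(0)p_l(1)>0$. The orthogonality of $\mathsf r^q$ to $p_l(H)v$ reads

$$\pi(h_l)v_l^2=-\pi(1)p_l(1)u_0^2. \tag{4.22}$$

Interpolating $\pi$ at $1,h_1,\dots,h_q$ and evaluating at $0$, we find

$$\frac1{\pi(1)}=\prod_l(1+4y_l^2)+4u_0^2\sum_l\frac{y_l^2\,p_l(0)p_l(1)}{v_l^2}\in\ ]1,1+Cy_1^2]. \tag{4.23}$$

The control step is $w^*-\pi(H)w^*$. Hence $u_0^+=\pi(1)u_0$ and, by (4.22),

$$y_l^+=\frac{2y_l^3}{1+4y_l^2}(1+e_l),\qquad e_l=\frac{4\pi(1)p_l(1)u_0^2}{(1+4y_l^2)w_l^*}.$$

Here $0<e_1\le C/|u_1|$, and $|e_l|\le Cy_l$ for $l\ge2$. For small $\tau$ it follows that

$$\tfrac32y_1^3\le y_1^+\le C\rho y_1,\qquad\tfrac32y_l^3\le y_l^+\le3y_l^3\quad(l\ge2),$$

and then that $-y_l^2<u_l^+\le-y_l^2/2$ for $l\ge1$. Therefore $\rho^+\le C\rho^2$. For $l\ge2$, we also have $y_l^+<3y_{l-1}^{24}<(y_{l-1}^+)^8$ and $|u_l^+|>(3y_l^3)^{3/4}\ge(y_l^+)^{3/4}$. So $x^+\in U$.

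Each coordinate of $x^+$ lies between $0$ and the same coordinate of $x$. This gives $x^\top d\le-\|d\|^2$, hence $f(x^+)-f(x)\le\frac12x^\top d$. Moreover $0\le c_l(x^+)=(y_l^+-y_l)^2\le\frac12c_l(x)$. Thus $\Theta_\sigma(x^+)-\Theta_\sigma(x)\le\frac12\Theta'_\sigma(x;d)<0$, and the unit step is accepted.

The iterates therefore stay in $U$, with $C\rho_k\le(C\tau)^{2^k}$. All coordinates but $u_0$ tend to zero. By (4.23), the product of the numbers $\pi_k(1)$ is positive, so $u_0$ has a positive limit. This proves the first claim.

If $q=1$, (4.22) gives $\|\mathsf r^1\|\le C$, while $\|\mathsf r^0\|\ge v_1\ge1/(8\rho)$. So (4.20) holds at $j=1$ when $\theta_k\ge C\rho_k$.

If $q=2$, the first CG step decreases $\varphi$ by at least $v_2^2/(2h_2)\ge y_2^{-1/2}/32\ge y_1^{-4}/32$. The total available decrease is $\frac12(u_0^2+v_1^2/h_1+v_2^2/h_2)$, so the second step decreases $\varphi$ by at most $C/y_1^2$. Thus (4.21) holds at $j=2$ when $\theta_k\ge C\rho_k$. In both cases it suffices to take $\tau\le\theta/C$. $\square$

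The number $q+1$ in Corollary 3.3 is therefore exact. Accurate CG iterations alone are not enough either. The algorithm of [6] evaluates the Hessian at the adjoint multiplier $-(A^-)^\top\nabla f$ and tests curvature on $H$ only. On (4.19) with $q=1$, this multiplier is always $-\frac12$, whereas $\lambda_*=0$.

**Proposition 4.3** *Consider (4.19) with $q=1$, $M_k=L(x_k,-\frac12)$, $\|\cdot\|_P=|\cdot|$, a fixed $\sigma>\frac12$, exact solutions of (2.4), and stepsizes in $]0,1]$ satisfying (3.13). Then $H_k=I$. Yet, from a nonempty open set of starting points, the iterates stay bounded away from the solution for as long as they are defined.*

PROOF. The matrix $M_k$ is zero on the state and the identity on the controls. Hence $H=I$, $w=-(u_0,u_1+\frac12)$, and $\Theta'_\sigma(x;d)=-\|w\|^2-c/2-\sigma|c|\le-\|w\|^2$.

Let $\Phi=\Theta_\sigma-\frac12u_0^2\ge0$. Start with $y_1\neq0$, $\Phi<\omega/32$ and $0<u_0^2<\omega/32$. Then $|u_1|<\frac14$, and since $u_0^+=(1-\alpha)u_0$, condition (3.13) gives

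$$\Phi^+\le\Phi-\omega\alpha(u_1+\tfrac12)^2+\alpha u_0^2\le\Phi-\omega\alpha/32.$$

By induction, $\sum_k\alpha_k\le32\Phi(x_0)/\omega<1$. So $\prod_k(1-\alpha_k)>0$, and $u_0$ stays away from zero. $\square$

### 4.3 A worst-case family

Following [4], call a method *zero-respecting* if it starts at $x=0$ and every vector that it submits or returns is supported on coordinates where an earlier operation returned a nonzero value. A state, its constraint and its multiplier count as one coordinate. Algorithm SSQP, started at $0$ with identity or exact Hessians, is such a method. The construction below combines the chain of Carmon, Duchi, Hinder and Sidford [4] with a delay of the kind used by Sun and Hong [20].

**Theorem 4.4** *There is an absolute constant $C$ with the following property. For $\gamma\ge3$ and $\varepsilon\le1/C$, there is a problem with Euclidean $\|\cdot\|_P$, $\Lambda\le C$, $\kappa=1$, $c(0)=0$, $f(0)-\inf f\le C$ and $\|Z\|\le\gamma$, on which every zero-respecting method needs at least $\gamma\varepsilon^{-2}/C$ operations to return an $\varepsilon$-stationary pair.*

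PROOF. Let $p=\lfloor\gamma/3\rfloor$. Take $K$ consecutive blocks of $3p$ controls. For each two neighboring controls of a block, introduce a state and the constraint $y_j-p(u_{j+1}-u_j)=0$. Then $B=I$, $\kappa=1$ and $\|Z\|\le3p$.

Let $a_l$ and $b_l$ be the sums of the first $p$ and of the last $p$ controls of block $l$, divided by $\sqrt p$, and put $b_0=1$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $]-\infty,\frac12]$ and to $1$ on $[1,\infty[$. Define

$$f=\tfrac12\|y\|^2+\sum_{l=1}^K\phi(b_{l-1},a_l),\qquad\phi(b,a)=\psi(-b)(2-\arctan a)-\psi(b)(2+\arctan a).$$

The linear forms $a_l,b_l$ are orthonormal, so $\Lambda\le C$. Also $f(0)-\inf f\le8K$. Both partial derivatives of $\phi$ are nonpositive, and $\partial_a\phi=-1/(1+a^2)$ when $|b|\ge1$.

We claim that $b_K=0$ and $\|c(x)\|\le1$ imply $\|\nabla\ell(x,\lambda)\|\ge\varepsilon_0$ for all $\lambda$, with an absolute $\varepsilon_0\in\,]0,1]$. Assume $\|\nabla\ell\|\le1$, and let $l$ be the first index with $|b_l|<1$. Let $w$ consist of the controls of block $l$ minus their mean, and write $Zw=(\hat y,w)$. The discrete Poincaré inequality gives $\|w\|\le3\|\hat y\|$. The states of block $l$ differ from $\hat y$ by at most $1$ in norm, so

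$$4\|\hat y\|\ge\nabla\ell^\top Zw=\nabla f^\top Zw\ge\|\hat y\|^2-C\|\hat y\|.$$

Hence $\|w\|\le C$ and $|a_l|\le|b_l|+\sqrt2\|w\|\le C$. The unit vector that raises all the controls of block $l$ equally lies in the null space of $A$. The derivative of $f$ along it is at most $-1/(\sqrt3(1+a_l^2))$, which proves the claim.

Place $u_j$ at position $j$ and $y_j$ at position $j+\frac12$. Call *front* the largest position at which a nonzero value has been returned. An operation involving the constraints advances the front by at most $\frac12$. Now $\phi$ vanishes for $|b|<\frac12$. So, until the front reaches the last third of a block, derivatives of $f$ cannot advance it beyond the first third of that block. Crossing each middle third thus takes at least $2p$ operations, and $b_K=0$ until $2pK$ operations have been made.

Finally, replace $f$ by $\tau^2f(\cdot/\tau)$, with $\tau=2\varepsilon/\varepsilon_0$, and take $K=\lfloor\tau^{-2}\rfloor$. Then $\Lambda$ is unchanged and the initial gap is at most $8$. By the claim, no pair with $b_K=0$ is $\varepsilon$-stationary. $\square$

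## 5 Conclusion

When the full Jacobian is uniformly surjective, truncated SQP can use the state and adjoint solvers of an application without any bound on their norms. Under the assumptions of section 3, each exceptional singular value costs one CG step per run, whatever its size. With bounded iterates, corank plus one steps ensure convergence, and this count cannot be lowered. For uniformly hyperbolic and stabilizable systems, the exponential growth of the sensitivities disappears from the complexity bounds.

Two limits should be kept in mind. First, the analysis is in exact arithmetic. The bounded step $d$ is a sum of very large vectors, so the precision needed in floating point will grow with $\|B^{-1}\|$, and we have not quantified this. Second, the lower bound concerns zero-respecting methods and uses problems with $q=0$. Whether the term $q\varepsilon^{-2}$ is unavoidable for bounded $\gamma$, or can be reduced by recycling information as in the tangent BFGS preconditioner of [6], remains open.
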